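\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}
\usepackage{enumitem}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Critical Observability for Petri Nets Beyond~Semilinear~Critical~Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A labeled Petri net is critically observable if every observation reveals whether the current marking is critical. Masopust proved this property decidable for finite and co-finite critical sets, by an argument that extends to semilinear sets, and undecidable for critical sets that are themselves described by Petri nets. We extend decidability beyond semilinear sets, with no assumption on the net. We show that critical observability is (i) decidable for critical sets definable in any expansion of Presburger arithmetic that has a decidable theory and defines no function dominating $n^2$, (ii) Ackermann-complete for automatic critical sets, that is, sets recognized by finite automata reading the digits of a marking, and (iii) decidable for Boolean combinations of linear inequalities with real algebraic coefficients. For conditions on a single weighted token count, we characterize exactly when it is decidable. In contrast, it is undecidable for the fixed critical set $M(y)\ge M(x)^2$ in a fixed net with one unobservable transition, where only the initial marking varies.
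\end{abstract}

\section{Introduction}
The operator of a partially observed system often does not need its exact state, but has to know whether the state is dangerous. {\em Critical observability\/} requires that the observations always settle this question. The notion comes from the work of De Santis et al.~\cite{DeSantis} on switching systems, and Pola et al.~\cite{Pola} carried it over to networks of finite automata.

Masopust~\cite{Masopust} determined its exact complexity for automata and their networks. For labeled Petri nets, he showed that the problem is equivalent to non-reachability if the critical set is finite or co-finite, and undecidable if the critical set is built from the reachability set of another net. Reachability has since been proved Ackermann-complete~\cite{LS,CO21,Leroux21}. Cong et al.\ verify critical observability of live and bounded nets by integer programming, also for critical sets given by disjunctions of generalized mutual exclusion constraints~\cite{Cong22}, and they study its verification and enforcement using basis markings~\cite{Cong23}.

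Masopust's reduction extends directly to semilinear critical sets, because a net can test its final marking for membership in a semilinear set or in its complement. To our knowledge, this is the largest class for which decidability was known for arbitrary nets. It contains neither conditions on the binary digits of token counts nor inequalities with irrational weights, such as $M(p)\le\sqrt2\,M(q)$.

Our main result (Theorem~\ref{thm:main}) removes the net from the problem. For a class of constraints that we call {\em tame}, critical observability is decidable iff one can decide whether a given linear set contains a pair of a critical and a non-critical vector. We apply it in three ways.

First, critical observability is decidable for critical sets definable in any expansion of Presburger arithmetic that has a decidable theory and defines no function $f$ with $f(n)\ge n^2$ for all $n$ (Theorem~\ref{thm:def}). This covers the automatic sets in every integer base, which strictly include the semilinear sets. For automatic sets the problem is Ackermann-complete (Theorem~\ref{thm:aut}), and hence in the same complexity class as for a single critical marking.

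Second, the problem is decidable for Boolean combinations of linear inequalities with real algebraic coefficients (Theorem~\ref{thm:alg}). Third, every condition on a single weighted token count is tame, which characterizes the decidable conditions of this kind (Theorem~\ref{thm:one}).

We also strengthen the negative result of~\cite{Masopust}. The problem is undecidable for a fixed net and a fixed critical set on two places, the input being the initial marking (Theorem~\ref{thm:undec}). The critical set can be one convex quadratic inequality, or a set whose binary encoding is a deterministic one-counter language.

We build on the decomposition of Mayr, Kosaraju, and Lambert, in the form given by Leroux and Schmitz~\cite{LS}. Approximating reachability sets by linear sets, with induction on the dimension, goes back to Hauschildt~\cite{Hauschildt} and Leroux~\cite{Leroux10,Leroux13}. The closest results are those of Guttenberg et al.~\cite{GRE,GCL}, who compute linear approximations in which every ray in an interior direction eventually stays in the reachability set. Lemma~\ref{lem:cover} is a quantitative form of this property. Czerwi\'nski et al.~\cite{CHZ} proved a transfer theorem of a similar spirit for unboundedness properties of languages. Our undecidability proof adapts the quadratic pairs of Czerwi\'nski and Orlikowski~\cite{CO22}.

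\section{Preliminaries and Definitions}
Let $\N=\{0,1,\ldots\}$. For a vector $\lambda$, $\min\lambda$ and $\max\lambda$ are its least and greatest entries, and $\one$ is the all-ones vector. By an {\em affine map\/} we mean a map $g\colon\N^m\to\N^e$, $m\ge1$, of the form $g(\lambda)=b+H\lambda$, where $b$ and $H$ have entries in $\N$. Its image is a {\em linear set}, whose {\em dimension\/} is the rank of $H$. Finite unions of linear sets are {\em semilinear}. They are the sets definable in Presburger arithmetic, the first-order theory of $(\N,+)$.

Let $F_0(n)=n+1$ and $F_{k+1}(n)=F_k^{n+1}(n)$, where the exponent denotes iteration. The class Ackermann consists of the problems solvable in time $F_{p(n)}(p(n))$ for a primitive recursive $p$. Hardness refers to primitive recursive reductions.

A {\em labeled Petri net\/} $G$ has a finite set $P$ of places, an initial marking $M_0\in\N^P$, and finitely many transitions $t$, each with vectors $Pre(t),Post(t)\in\N^P$ and a label in $\Sigma\cup\{\eps\}$. A transition $t$ can fire in a marking $M\ge Pre(t)$, which yields $M-Pre(t)+Post(t)$. It is {\em unobservable\/} if its label is $\eps$. For $w\in\Sigma^*$, $R(G,w)$ is the set of markings reached from $M_0$ by firing sequences labeled by $w$.

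\begin{defn}
The net $G$ is {\em critically observable\/} with respect to $C\subseteq\N^P$ if no set $R(G,w)$ contains both a marking in $C$ and a marking outside $C$.
\end{defn}

We describe critical sets by a {\em constraint\/} $K\subseteq\N^r$ and a weight matrix $W\in\N^{r\times P}$, which define $C=\{M\mid WM\in K\}$. Taking the identity for $W$ gives $C=K$. {\em Critical observability for $K$\/} is the resulting problem with input $G$ and $W$. Let
\[
  D_K=\{(a,a')\in\N^{2r}\mid \text{exactly one of $a,a'$ is in $K$}\}.
\]
The {\em linear test for $K$\/} asks whether a given linear subset of $\N^{2r}$ is disjoint from $D_K$.

A {\em vector addition system with states\/} (VASS) of dimension $d$ is a finite graph with an initial state, a final state, and transitions $(q,a,q')$, where $a\in\Z^d$. For a path $\sigma$, $\Delta(\sigma)$ is the sum of its vectors, and $\#\sigma$ counts the occurrences of each transition. The path is a {\em run from\/} $x\in\N^d$ if adding its vectors to $x$ one by one keeps all $d$ counters nonnegative. Given $x$ and $e\le d$, the {\em output set\/} consists of all $a\in\N^e$ such that some run from $x$ in the initial state ends with $(0,\ldots,0,a)$ in the final state.

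\section{Critical Observability for Tame Constraints}
We begin with the twin-plant characterization of~\cite[Lemma~9]{Masopust}, restated for output sets.

\begin{lem}\label{lem:twin}
From $G$ and $W$, one can construct a VASS of dimension $2|P|+2r$ with output set
\[
  E=\{(WM,WM')\mid M,M'\in R(G,w)\text{ for some }w\}.
\]
The net is critically observable iff $E\cap D_K=\emptyset$.
\end{lem}
\begin{IEEEproof}
The VASS keeps two copies of the marking, both initially $M_0$. It repeatedly fires either an unobservable transition in one copy, or two transitions with the same label from $\Sigma$, one in each copy. A firing first subtracts $Pre$ and then adds $Post$, using an intermediate state. The VASS then moves to its final state. There, for each copy and each place $p$, a loop removes a token from $p$ and adds the column of $W$ for $p$ to the $r$ output counters of that copy. The second claim is the definition of critical observability.
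\end{IEEEproof}

\subsection{Covering by Linear Sets}
We recall the decomposition of Leroux and Schmitz~\cite{LS}. Let $\N_\omega=\N\cup\{\omega\}$, where $\omega+z=\omega$ for $z\in\Z$, and write $\alpha\sqsubseteq x$ if $\alpha$ agrees with $x$ on the finite entries of $x$. A {\em KLM sequence\/} has the form
\[
  \xi=(x_0,\V_0,y_0)\,a_1\,(x_1,\V_1,y_1)\cdots a_k\,(x_k,\V_k,y_k),
\]
where the $\V_j$ are VASSes of dimension $d$, $x_j,y_j\in\N_\omega^d$, and $a_j\in\Z^d$. Its {\em characteristic system\/} has unknowns $\alpha_j,\beta_j\in\N^d$, and $\phi_j(t)\in\N$ for the transitions $t$ of $\V_j$. It states that
\begin{gather*}
  \alpha_j\sqsubseteq x_j,\qquad \beta_j\sqsubseteq y_j,\qquad \alpha_j=\beta_{j-1}+a_j\ \ (j\ge1),\\
  \beta_j=\alpha_j+\textstyle\sum_t\phi_j(t)\Delta(t),
\end{gather*}
and that $\phi_j$ satisfies the flow equations of a path from the initial to the final state of $\V_j$. An unknown is {\em free\/} unless it is prescribed by a finite entry of $x_j$ or $y_j$.

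A solution is {\em realized\/} by paths $\sigma_0,\ldots,\sigma_k$ if each $\sigma_j$ leads from the initial to the final state of $\V_j$, is a run from $\alpha_j$, and has $\#\sigma_j=\phi_j$. The language $L_\xi$ consists of the sequences of vectors along $\sigma_0a_1\sigma_1\cdots a_k\sigma_k$, over all realizations of solutions.

\begin{thm}[{\cite[Sections 4 and 5]{LS}}]\label{thm:LS}
Given a VASS $\V$ of dimension $d$, $x\in\N^d$, and $y\in\N_\omega^d$, of total size $n$, one can compute in time $F_{d+O(1)}(n)$ a finite set $\Xi$ of KLM sequences with $x_0=x$ such that $L_{(x,\V,y)}=\bigcup_{\xi\in\Xi}L_\xi$, and the following holds for every $\xi\in\Xi$ and every $j$.
\begin{enumerate}[label=(N\arabic*),leftmargin=*]
\item The characteristic system has a solution, and every free unknown is unbounded over the solutions.
\item $\V_j$ is strongly connected.
\item Call a counter $i$ {\em fixed\/} in $\V_j$ if some map $f$ from states to $\N$ satisfies $f(q')=f(q)+a(i)$ for all transitions $(q,a,q')$. If $i$ is fixed and $x_j(i)$ is finite, then $f$ can be chosen with value $x_j(i)$ in the initial state.
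\item Some cycle $u$ on the initial state is a run from $x_j$ to a vector $x'\ge x_j$, with $x'(i)>x_j(i)$ whenever $i$ is not fixed and $x_j(i)$ is finite. Some cycle $v$ on the final state is a run from a vector $y'\ge y_j$ to $y_j$, with $y'(i)>y_j(i)$ whenever $i$ is not fixed and $y_j(i)$ is finite.
\end{enumerate}
\end{thm}

These are properties of the {\em normal\/} sequences of~\cite{LS}. The cycles in (N4) are given there for one counter at a time, and we concatenate them.

We show that a solution is realized as soon as its free unknowns are large compared with the square root of its largest unknown. For an integer $c\ge1$, let
\[
  \Omega_c=\{\lambda\in\N^m\mid(\min\lambda)^2\ge c\,(1+\max\lambda)\}.
\]
We repeatedly use the following fact. If $w\in\R^m$ has positive entries, then an integer vector within a fixed distance of $tw$ belongs to $\Omega_c$ once $t$ is large enough.

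\begin{lem}\label{lem:cover}
Let $X\subseteq\N^e$ be the output set of a VASS of dimension $d$, let $S\subseteq\N^e$ be linear, and let $n$ be the total size of their descriptions. In time $F_{d+e+O(1)}(n)$, one can compute a finite set $\mathcal G(S)$ of affine maps such that
\begin{enumerate}[label=(\alph*)]
\item their images cover $X\cap S$,
\item for each $g\in\mathcal G(S)$ there is $c$ with $g(\Omega_c)\subseteq X\cap S$, and
\item each image has dimension at most that of $S$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The set $X\cap S$ is the output set of a VASS $\V$ with $e$ more counters. After a run of the given VASS, $\V$ transfers the base vector of $S$, and then any number of columns of its matrix, from the old output counters to the new ones. We apply Theorem~\ref{thm:LS} to $\V$, its initial vector, and $y=(0,\ldots,0,\omega,\ldots,\omega)$ with $e$ entries $\omega$.

Let $\xi\in\Xi$. The solutions of its characteristic system are the vectors $h+Z\lambda$, $\lambda\in\N^m$, where $h$ is a minimal solution and the columns of $Z$ are the minimal nonzero solutions of the homogeneous system. These are computable in elementary time~\cite{Pottier}. We add a zero column to ensure $m\ge1$. For each $\xi$ and $h$, we put into $\mathcal G(S)$ the map $g$ that sends $\lambda$ to the last $e$ entries of $\beta_k$ in $h+Z\lambda$. By the equality of languages in Theorem~\ref{thm:LS}, $X\cap S$ consists of the values $g(\lambda)$ for which $h+Z\lambda$ is realized. This gives (a).

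To prove (b), we realize $h+Z\lambda$ for all $\lambda\in\Omega_c$, with $c$ large. The constants in $O(\cdot)$ below do not depend on $\lambda$ or $c$. Let $\mu=\min\lambda$. Then $\mu>c$, and every unknown is $O(\mu^2/c)$. By (N1), every free unknown is positive in some column of $Z$, and hence is at least $\mu$. We treat each triple of $\xi$ separately and omit the index $j$.

By (N2), there are a path $\pi$ from the initial to the final state and a cycle $\theta$ on the initial state that visits all states. Let $B\ge1$ bound the lengths of $u,v,\pi,\theta$ and the absolute change of any counter along any part of them. Let $s=\lfloor\mu/(4B)\rfloor$. For $c\ge4B$, we have $s\ge\mu/(8B)>0$. The vector
\[
  \psi=\phi-s(\#u+\#\theta+\#v)-\#\pi
\]
is nonnegative, and its inflow equals its outflow in every state. Hence $\psi=\sum_\gamma r_\gamma\#\gamma$, where $\gamma$ ranges over the simple cycles and $r_\gamma\in\N$ is $O(\mu^2/c)$. For $l=1,\ldots,s$, let $\rho_l$ be $\theta$ with
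\[
  \lfloor lr_\gamma/s\rfloor-\lfloor(l-1)r_\gamma/s\rfloor
\]
copies of each $\gamma$ inserted. The length of $\rho_l$ is $O(1+\mu^2/(cs))$, which is $O(\mu/c)$. The path
\[
  \sigma=u^s\rho_1\cdots\rho_s\,\pi\,v^s
\]
has $\#\sigma=\phi$, so it leads from $\alpha$ to $\beta$. It remains to check that each counter $i$ stays nonnegative.

If $i$ is fixed, its value in a state $q$ is $\alpha(i)-f(q_0)+f(q)$, where $q_0$ is the initial state. If $x(i)$ is finite, this is $f(q)\ge0$ by (N3). Otherwise, $\alpha(i)\ge\mu\ge f(q_0)$ for large $c$.

Let $i$ not be fixed. Along $u^s$, the counter is nonnegative and ends with a value at least $s$. This follows from (N4) if $x(i)$ is finite, and from $\alpha(i)\ge4sB$ otherwise. Symmetrically, it is nonnegative along $v^s$ and at least $s$ at the start of $v^s$. Hence it is at least $s-B$ along $\pi$. Let $z_l$ be its value after $u^s\rho_1\cdots\rho_l$. We have $z_0,z_s\ge s-B$ and
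\[
  z_l=z_0+l\,\Delta(\theta)(i)+\sum_\gamma\lfloor lr_\gamma/s\rfloor\,\Delta(\gamma)(i).
\]
Thus $z_l$ differs from $(1-l/s)z_0+(l/s)z_s$ by $O(1)$. Along $\rho_1\cdots\rho_s\pi$, the counter is therefore at least
\[
  s-O(1)-O(\mu/c)\ \ge\ \mu/(8B)-O(\mu/c),
\]
which is nonnegative for large $c$. This proves (b).

Finally, for large $t$, the set $\Omega_c$ contains $t\one$ and its sum with any unit vector. By (b), every column of the matrix of $g$ is a difference of two points of $S$, which gives (c).
\end{IEEEproof}

The next lemma handles the points near the boundary of a linear set. It is an effective form of an observation of Leroux~\cite{Leroux13}; see also~\cite[Lemma~2.10]{GRE}.

\begin{lem}\label{lem:drop}
Given an affine map $g$ and $n\in\N$, one can compute in elementary time finitely many linear sets, each of smaller dimension than $g(\N^m)$, that cover $g(\N^m)\setminus g(n\one+\N^m)$.
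\end{lem}
\begin{IEEEproof}
Let $g(\lambda)=b+H\lambda$. Call $J\subseteq\{1,\ldots,m\}$ {\em spanning\/} if the columns indexed by $J$ span the column space of $H$. For such $J$, the sum of the other columns is a rational combination of those in $J$. Clearing denominators gives $z_J\in\Z^m$ with $Hz_J=0$ and $z_J(j)\ge1$ for $j\notin J$. Let $B=n(1+\max_J\|z_J\|_\infty)$.

Given $\lambda$, let $J=\{j\mid\lambda(j)\ge B\}$. If $J$ is spanning, then $\lambda+nz_J\ge n\one$, and so $g(\lambda)\in g(n\one+\N^m)$. It thus suffices to list, for each non-spanning $J$ and each choice of values $\lambda(j)<B$ for $j\notin J$, the linear set obtained by letting the entries in $J$ range over $\N$.
\end{IEEEproof}

\subsection{Reduction to the Linear Test}
The two lemmas leave uncovered the parameters $\lambda$ whose entries are all large but of very different sizes. The following condition allows us to disregard them.

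\begin{defn}
A set $Y\subseteq\N^m$ is {\em deep\/} if $\min\lambda$ is unbounded over $\lambda\in Y$. A set $A\subseteq\N^e$ is {\em balanced\/} if, for every affine map $g$ such that $g^{-1}(A)$ is deep, $g^{-1}(A)$ meets $\Omega_c$ for every $c$. A constraint $K$ is {\em tame\/} if $D_K$ is balanced.
\end{defn}

\begin{thm}\label{thm:main}
For a tame constraint $K$, critical observability is decidable iff the linear test is decidable. Moreover, a single algorithm with an oracle for the linear test decides critical observability for all tame constraints.
\end{thm}
\begin{IEEEproof}
Let $E$ be as in Lemma~\ref{lem:twin}, and let $\mathcal G(S)$ be as in Lemma~\ref{lem:cover} for $X=E$. Given a linear set $S$, the procedure $\mathrm{Clear}(S)$ does the following for each $g\in\mathcal G(S)$.
\begin{enumerate}
\item Try $n=0,1,\ldots$ until the oracle reports that the linear set $g(n\one+\N^m)$ is disjoint from $D_K$.
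\item Call $\mathrm{Clear}(S')$ for each set $S'$ that Lemma~\ref{lem:drop} gives for $g$ and $n$.
\end{enumerate}
The dimension decreases in each recursive call, so the recursion has at most $2r+1$ levels.

If $\mathrm{Clear}(S)$ terminates, then $E\cap S\cap D_K=\emptyset$. Indeed, a point of this set would lie in the image of some $g\in\mathcal G(S)$. By step~1, it would not lie in $g(n\one+\N^m)$. It would hence lie in some $S'$, which is impossible by induction on the dimension.

Conversely, assume that $E\cap D_K=\emptyset$. For each map $g$ encountered, Lemma~\ref{lem:cover}(b) shows that $g^{-1}(D_K)$ misses some $\Omega_c$. Since $K$ is tame, $g^{-1}(D_K)$ is not deep, and step~1 terminates. Hence every call terminates.

Thus $\mathrm{Clear}(\N^{2r})$ terminates iff $G$ is critically observable. In parallel with it, we enumerate $E$ and test each point for membership in $D_K$, which is the linear test on a singleton. Exactly one of the two computations succeeds, and it gives the answer.

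It remains to reduce the linear test to critical observability. Let $g(\lambda)=b+H\lambda$ map into $\N^{2r}$. We take $r$ empty places, onto which $W$ projects, and control places $p_0,p_1,p_2$ with one token in $p_0$. For $i=1,2$, a transition labeled $0$ moves the token from $p_0$ to $p_i$ and produces the $i$th half of $b$. For $j=1,\ldots,m$, a transition labeled $j$ loops on $p_i$ and produces the $i$th half of the $j$th column of $H$. The empty observation is consistent with one marking. An observation $0w$, where each $j$ occurs $\lambda(j)$ times in $w$, is consistent with exactly two markings, whose projections form $g(\lambda)$. The net is therefore critically observable iff $g(\N^m)\cap D_K=\emptyset$.
\end{IEEEproof}

The algorithm uses only that $E$ is an output set and that $D_K$ is balanced. It therefore also decides whether a Petri net can reach a marking in a balanced set $A$, provided that disjointness of $A$ from linear sets is decidable.

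\section{Critical Observability for Particular Constraints}
We now prove tameness for three families of constraints, and then show that the restrictions defining them are needed.

\subsection{Definable and Automatic Constraints}
For constraints given by first-order formulas, tameness follows from a bound on the growth of definable functions.

\begin{thm}\label{thm:def}
Let $\mathfrak A$ be an expansion of $(\N,+)$ that has a decidable first-order theory and defines no function $f\colon\N\to\N$ with $f(n)\ge n^2$ for all $n$. Then critical observability is decidable for labeled Petri nets and critical sets given by first-order formulas over $\mathfrak A$.
\end{thm}
\begin{IEEEproof}
We show that every definable set $A$ is balanced. Let $g$ be an affine map such that $Y=g^{-1}(A)$ is deep. Then
\[
  f(n)=\min\{\max\lambda\mid\lambda\in Y,\ \min\lambda\ge n\}
\]
is a total definable function. If $Y$ misses $\Omega_c$, then a vector $\lambda$ attaining this minimum gives $n^2\le(\min\lambda)^2<c(1+f(n))$. The definable function $c(1+f)$ then contradicts the assumption.

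If $K$ is definable, then so is $D_K$, and hence $K$ is tame. An instance of the linear test is a sentence computable from the formula for $K$ and the linear set. Theorem~\ref{thm:main} applies.
\end{IEEEproof}

Let $\nu$ be a bijection from $\N$ onto a regular language. A set $K\subseteq\N^r$ is {\em automatic\/} if a finite automaton that reads $\nu(a_1),\ldots,\nu(a_r)$ synchronously, with shorter words padded at the end, accepts exactly the tuples of $K$. We call $\nu$ a {\em numeration system\/} if the graph of addition is automatic. Examples are the expansions in any integer base $k\ge2$, whose automatic sets are those definable in B\"uchi arithmetic~\cite{BHMV}, and the Fibonacci representation~\cite{Frougny}. In base two, the powers of two and the pairs of numbers with no common bit form automatic sets that are not semilinear.

We use two standard facts~\cite{KN,BG}.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
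\item A relation that is first-order definable from automatic relations is automatic, and its automaton is computable in primitive recursive time. In particular, semilinear sets are automatic.
\item If an automatic binary relation relates each $a$ to finitely many $a'$, then there is a constant $\kappa$ with $|\nu(a')|\le|\nu(a)|+\kappa$ for all its pairs $(a,a')$.
\end{enumerate}

\begin{thm}\label{thm:aut}
In every fixed numeration system, deciding critical observability for labeled Petri nets and automatic critical sets, given by finite automata, is Ackermann-complete.
\end{thm}
\begin{IEEEproof}
We first check the growth condition of Theorem~\ref{thm:def} for the structure of all automatic relations. Let $f$ be definable in it. By (A1) and (A2), applied to the relation $a'\le f(a)$, every number up to the iterate $f^i(2)$, $i\ge1$, has a representation of length at most $|\nu(2)|+\kappa i$. Counting words gives $f^i(2)\le2^{O(i)}$. If $f(n)\ge n^2$ held for all $n$, we would have $f^i(2)\ge2^{2^i}$, a contradiction. Hence automatic constraints are tame.

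For membership in Ackermann, we modify step~1 of $\mathrm{Clear}$. By (A1), we construct an automaton for
\[
  I=\{n\mid\exists\lambda\,(\min\lambda\ge n\ \wedge\ g(\lambda)\in D_K)\},
\]
which is an initial segment of $\N$. If $I$ is infinite, then $g^{-1}(D_K)$ is deep. Tameness and Lemma~\ref{lem:cover}(b) then give $E\cap D_K\ne\emptyset$, and we stop with a negative answer. Otherwise, all accepted words are shorter than the number of states. We count them and continue with $n=|I|$, for which $g(n\one+\N^m)$ is disjoint from $D_K$. If $\mathrm{Clear}(\N^{2r})$ ends without a negative answer, then $G$ is critically observable, as in the proof of Theorem~\ref{thm:main}.

Every call applies Lemma~\ref{lem:cover} to the same set $E$, and its other steps are primitive recursive. Excluding its subcalls, a call on data of size $s$ thus takes time at most $F_k(s)$, where $k=2|P|+4r+O(1)$. This also bounds the number and the sizes of its subcalls. There are at most $2r+1$ levels, so on an input of size $s\ge2r$ each call takes time at most $F_k^{2r+1}(s)\le F_{k+1}(s)$. The total time is $F_{k+O(1)}(s)$, which is an Ackermannian bound.

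Hardness is known. Non-reachability reduces to critical observability with one critical marking~\cite[Theorem~10]{Masopust}, it is Ackermann-hard~\cite{CO21,Leroux21}, and singletons are effectively automatic by (A1).
\end{IEEEproof}

The reachability set of a Petri net is an output set. Using it in place of $E$, and an automatic set in place of $D_K$, the same proof gives the following.

\begin{cor}
In every fixed numeration system, deciding whether a Petri net can reach a marking in a given automatic set is Ackermann-complete.
\hfill\IEEEQED
\end{cor}

\subsection{Linear Constraints with Real Coefficients}
A real algebraic number is given by an integer polynomial and a rational interval isolating one of its roots. We use a result of Khachiyan and Porkolab~\cite{KP}: it is decidable whether a convex set, given by a first-order formula over the ordered field of reals, contains an integer point.

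\begin{thm}\label{thm:alg}
Critical observability is decidable for labeled Petri nets and critical sets given by Boolean combinations of linear inequalities with real algebraic coefficients.
\end{thm}
\begin{IEEEproof}
Let $K$ be such a constraint and let $g$ be an affine map. We split each inequality into the cases $<$, $=$, and $>$. This effectively presents $g^{-1}(D_K)$ as a finite union of sets $Q\cap\Z^m$, where
\[
  Q=\{\lambda\in\R^m\mid U\lambda=a,\ V\lambda>a'\}
\]
has algebraic coefficients, and the strict inequalities include $\lambda(j)>-1$ for all $j$. Each $Q$ is convex, so the linear test is decidable by~\cite{KP}, uniformly in $K$.

To show that $K$ is tame, assume that $g^{-1}(D_K)$ is deep. Then some $Q\cap\Z^m$ is deep. Choose a point $\lambda_0$ in it, let $\Lambda=\{z\in\Z^m\mid Uz=0\}$, and let $\Lambda_\R$ be the real span of this lattice. The polyhedron $\{\lambda\in\lambda_0+\Lambda_\R\mid V\lambda\ge a'\}$ contains $Q\cap\Z^m$, so every coordinate is unbounded above on it. Its recession cone $\{w\in\Lambda_\R\mid Vw\ge0\}$ therefore contains, for each coordinate, a vector positive in that coordinate. All vectors of the cone are nonnegative, so the sum $w$ of the chosen vectors has positive entries.

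Let $\eta>0$. We apply Dirichlet's theorem on simultaneous approximation to the coordinates of $w$ in a basis of $\Lambda$. It gives infinitely many $t\in\N$ such that $tw$ is within distance $\eta$ of some $z_t\in\Lambda$. We have $U(\lambda_0+z_t)=a$, and, if $\eta$ is small enough,
\[
  V(\lambda_0+z_t)=V\lambda_0+tVw+V(z_t-tw)>a'.
\]
Thus $\lambda_0+z_t\in g^{-1}(D_K)$. This point is within a fixed distance of $tw$, so it belongs to any given $\Omega_c$ for large $t$. Hence $K$ is tame, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\subsection{Constraints on a Single Token Count}
If $r=1$, criticality depends on one place, or more generally on one weighted sum of places. No growth condition is needed in this case.

\begin{thm}\label{thm:one}
Every $K\subseteq\N$ is tame. Hence critical observability for $K\subseteq\N$ is decidable iff the linear test for $K$ is decidable. In particular, it is decidable if $K$ is definable in an expansion of $(\N,+)$ with a decidable theory.
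\end{thm}
\begin{IEEEproof}
Let $\chi$ be the indicator function of $K$. Let $g=(g_1,g_2)$, where $g_i(\lambda)=b_i+h_i\lambda$ and $h_1,h_2$ are the rows of $H$. Assume that $Y=g^{-1}(D_K)$ misses $\Omega_c$, that is, $\chi\circ g_1=\chi\circ g_2$ on $\Omega_c$. We show that $\lambda\notin Y$ whenever $\min\lambda$ is large, so that $Y$ is not deep.

We first claim that, for $i\in\{1,2\}$, every $\lambda$ satisfies $g_i(\lambda)=g_i(\lambda')$ for some $\lambda'=t\one+\delta$, where $t\ge\min\lambda$ and $\delta$ comes from a fixed finite subset of $\Z^m$. This is clear if $h_i=0$. Otherwise, let $t=\lfloor h_i\lambda/(h_i\one)\rfloor$. The remainder $h_i(\lambda-t\one)$ takes finitely many values, and for each of them we fix one $\delta$ such that $h_i\delta$ has this value. For any fixed $z\in\Z^m$, both $\lambda'$ and $\lambda'+z$ then lie in $\Omega_c$ if $\min\lambda$ is large.

If $H$ has rank at most one, choose $i$ so that the other row is a multiple of $h_i$. Then $g(\lambda)=g(\lambda')$, and hence $\lambda\notin Y$ for large $\min\lambda$.

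If $H$ has rank two, there are an integer $p\ge1$ and $z_1,z_2\in\Z^m$ with $Hz_1=(p\,h_1\one,0)$ and $Hz_2=(0,p\,h_2\one)$. Take $\lambda'$ for $i=1$. For large $\min\lambda$,
\begin{align*}
  \chi(g_1(\lambda))&=\chi(g_1(\lambda'))=\chi(g_2(\lambda'))=\chi(g_2(\lambda'+z_1))\\
  &=\chi(g_1(\lambda'+z_1))=\chi(g_1(\lambda+p\one)).
\end{align*}
Symmetrically, $\chi(g_2(\lambda))=\chi(g_2(\lambda+p\one))$. If such a $\lambda$ were in $Y$, then so would be $\lambda+jp\one$ for every $j\in\N$. These vectors eventually lie in $\Omega_c$, a contradiction.

The remaining claims follow from Theorem~\ref{thm:main}.
\end{IEEEproof}

\subsection{Quadratic Constraints}
In the undecidability proof of~\cite[Theorem~11]{Masopust}, the critical set is part of the input and encodes an arbitrary reachability set. We show that a fixed constraint on two places suffices. The gadget below is the zero test of~\cite{CO22}, arranged so that the quadratic pair is built up rather than consumed.

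\begin{thm}\label{thm:undec}
There is a labeled Petri net with places $x$ and $y$, one unobservable transition, and distinct labels on all other transitions, that has the following property. Let $K\subseteq\{(a,b)\in\N^2\mid b\ge a^2\}$ contain $(a,a^2)$ for infinitely many $a$. Then it is undecidable, given an initial marking, whether the net is critically observable with respect to $\{M\mid(M(x),M(y))\in K\}$.
\end{thm}
\begin{IEEEproof}
Fix a deterministic machine with counters $c_1,c_2$ for which halting from $(n,0)$ is undecidable~\cite{Minsky}. We may assume that it empties $c_2$ before halting. The net has places $c_1,c_2,z,x,y$, whose names also denote their token counts, and control places that share one token. On input $n$, we start with $c_1=x=n$, $y=n^2$, and $c_2=z=0$. All observable transitions preserve $x=c_1+c_2+z$.

Let $c$ be one of the two counters and let $c'$ be the other. The gadget $\mathrm{Test}(c)$ passes through four fresh control places, each with one loop. In this order, the loops move a token
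\[
  z\to c,\qquad c'\to z,\qquad z\to c',\qquad c\to z,
\]
and every move also adds a token to $y$. The exit transition adds one token to each of $z$, $x$, and $y$.

In terms of the values at entry, the first two loops fire at most $z+c'=x-c$ times in total. The last two fire at most $x$ times, since they move distinct tokens from $z$ and $c$. Thus $y$ grows by at most $2x+1$, while $x^2$ grows by exactly $2x+1$. Call the execution {\em exact\/} if $y$ grows by $2x+1$. This happens iff $c=0$ at entry and the loops fire $z$, $c'$, $c'$, and $z$ times, respectively. An exact execution leaves $c$ and $c'$ unchanged and increments $z$, and one exists whenever $c=0$. Consequently, outside the gadgets we have $y\le x^2$, with equality iff all executions so far were exact.

The net first runs $\mathrm{Test}(c_2)$ any number of times and then simulates the machine. An increment of $c$ moves a token from $z$ to $c$. A conditional decrement either moves a token from $c$ to $z$ and takes the nonzero branch, or runs $\mathrm{Test}(c)$ and takes the zero branch. In the control place of the halting state, the net may again run $\mathrm{Test}(c_2)$ any number of times. From that place it may also fire the unobservable transition $\tau$, which removes the control token and adds a token to $x$.

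An observation determines the firing sequence up to a final $\tau$. Each nonempty $R(G,w)$ is thus a singleton, or consists of a marking $M$ in the halting state and its $\tau$-successor. The successor has $y<x^2$ and is not critical. Hence critical observability fails iff some such $M$ is critical.

If $M$ is critical, then $y=x^2$ in $M$. All tests were therefore exact, the simulation was faithful, and the machine halts. Conversely, assume that the machine halts. Exact initial tests put enough tokens into $z$ for all its increments, and the net simulates it using exact tests. Further exact tests in the halting state reach $(x,y)=(a,a^2)$ for every sufficiently large $a$, and one of these pairs is in $K$.
\end{IEEEproof}

Taking $K=\{(a,b)\mid b\ge a^2\}$ shows that Theorem~\ref{thm:alg} does not extend to one convex quadratic inequality. The theorem also applies to $K=\{(2^n,4^n)\mid n\in\N\}$. The binary encoding of this set is a deterministic one-counter language, so the automata in Theorem~\ref{thm:aut} cannot be given a counter. The set is also definable in $(\N,+,n\mapsto2^n)$, whose theory is decidable~\cite{Semenov}. Hence neither tameness in Theorem~\ref{thm:main} nor the growth condition in Theorem~\ref{thm:def} can be omitted, and Theorem~\ref{thm:one} fails for two token counts.

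\end{document}
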